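\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\mdp}{\mathcal G}
\newcommand{\prd}{\mathcal P}
\newcommand{\M}{\mathcal M}
\newcommand{\oP}{\mathsf P}
\newcommand{\oS}{\mathsf S}
\newcommand{\oR}{\mathsf R}
\newcommand{\X}{\mathbf X}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\U}{\mathbin{\mathbf U}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\para}[1]{\paragraph{#1.}}

\title{PCTL*-Constrained Steady-State Policy Synthesis:\\
Fully Polynomial Approximation for Every Fixed Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
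K\v ret\'insk\'y showed how to synthesize a policy for a Markov decision process (MDP) under an LTL constraint, steady-state constraints and a long-run average reward constraint, all imposed at the initial state. His finite-memory policies meet the LTL threshold exactly and the other thresholds up to a tolerance $\delta$. We extend this guarantee to PCTL* with steady-state and long-run reward operators, nested arbitrarily, and keep the running time polynomial in the MDP. For every fixed formula, with thresholds given as input, our algorithm runs in time polynomial in the input size and in $1/\delta$. It either reports correctly that no policy satisfies the specification, or returns a policy of polynomial size that satisfies it with the thresholds relaxed by $\delta$. Top-level LTL thresholds and almost-sure thresholds are not relaxed. Policies may update their memory stochastically, and formulae are evaluated on the induced chain of state--memory pairs. The MDP is arbitrary, and there is no discounting.
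\end{abstract}

\section{Introduction}

\textbf{Markov decision processes} (MDP) describe an agent whose actions have random outcomes. A policy turns an MDP into a Markov chain, and the synthesis problem asks for a policy whose chain meets a given specification. K\v ret\'insk\'y \cite{K21} solved this problem for conjunctions of three kinds of infinite-horizon constraints: the probability of a formula of Linear Temporal Logic (LTL), steady-state frequencies, and the expected long-run average reward. His Theorem~1 characterizes satisfiability by a linear programme. From a solution it derives an exact policy with unbounded memory and, for each $\delta>0$, a finite-memory policy that loses at most $\delta$ in the frequencies and the reward.

\para{Nested properties}
Those constraints concern only the initial state. They may hold on average although the agent reaches, with high probability, a situation in which they fail badly. To exclude this, one has to place them under temporal operators. For example,
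\[
\oP_{\ge1}\G\bigl(\neg\mathit{fault}\ \vee\ \oP_{\ge0.9}\F(\mathit{repaired}\wedge\oS_{\ge0.8}\,\mathit{serving})\bigr)
\]
says that every fault is followed, with probability at least $0.9$, by a repair after which the steady-state frequency of service is at least $0.8$. Combinations with branching-time logics are left as future work in \cite{K21}.

Two obstacles arise. First, the exact problem becomes undecidable, so some tolerance is necessary. Second, the natural approximation, which stores promised probabilities on a grid, makes a rounding error in every step. An obligation can stay open for exponentially many steps, and new ones are created all the time.

\para{Our contribution}
We show that the finite-memory guarantee of \cite{K21} survives arbitrary nesting, and so does the polynomial dependence on the MDP. The main idea is to round a promise only when the rounding can be charged to the variance of a bounded process. The expected number of roundings that affect one obligation is then independent of the MDP. In summary:
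\begin{itemize}
\item We treat all of PCTL*, extended with nested steady-state and reward operators, on arbitrary finite MDP and for stochastic-update policies.
\item For each fixed formula, we compute a $\delta$-satisfying policy of polynomial size, or refute exact satisfiability, in time polynomial in the input and in $1/\delta$. A refutation covers policies with unbounded memory too.
\item The policy meets top-level LTL thresholds and all almost-sure thresholds with no loss.
\end{itemize}
The degree of the polynomial depends on the formula. For specifications without nesting, the programme of \cite{K21} remains the better algorithm.

\subsection{Related Work}

\emph{Steady-state synthesis} goes back to \cite{ABHH13} and was developed in \cite{V19,ABAV21}. The combination with LTL \cite{K21} builds on multi-dimensional average rewards \cite{BBCFK14,CKK17}. It has since been implemented \cite{BEKW} and studied for deterministic policies \cite{V22}. These works do not nest their constraints.

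\emph{PCTL synthesis} is undecidable for history-dependent policies \cite{BBFK06}, and so is PCTL satisfiability \cite{CK24}. Decidability is known for memoryless policies \cite{BGLBC04}, also with long-run average propositions \cite{KS08}, and for PCTL* with memory fixed in advance \cite{BTT17}. It is also known for qualitative formulae \cite{BFK08}, and for deterministic policies with bounded-window formulae \cite{BBGR22}. Two recent papers are closest to ours. Ohlmann et al.\ \cite{OHB25} give a value iteration for a safety fragment of PCTL without disjunction, which is complete under a Slater-type assumption. Gan and Mandal \cite{GM26} bound a discounted cost after every history, up to a small violation, in polynomial time. Both attach values to the continuations of a policy, as we do. Our result needs neither discounting nor a restriction to safety.

Several \emph{ingredients} are borrowed. Relaxed thresholds for PCTL appear, for instance, in \cite{BMZ}. Ranking the runs of an automaton by age is a standard device, see \cite{EK14}. Bounding the movement of a martingale by its variance is familiar from repeated games \cite{AM95}. The use of the ellipsoid method with an oracle that may miss violated constraints follows \cite{CV02}. Games in which one player can only stop are related to the almost acyclic games of \cite{ACS14}.

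\section{Preliminaries}

\subsection{Basic Definitions}

Vectors are compared coordinatewise, and a scalar added to a vector is added to every coordinate. All input numbers are rational and written in binary.

\para{Markov decision processes}
An MDP $\mdp$ has finitely many states, labelled with atomic propositions, and an initial state. Each state has a finite non-empty set of actions, and each action determines a distribution over successor states. For an action $\alpha$ and a function $h$ on states, $\alpha\cdot h$ is the expectation of $h$ at the successor.

\para{Policies and plays}
We use stochastic-update policies, as in \cite{BBCFK14} and \cite[Appendix~A]{K21}. A policy has a countable memory with an initial element. It draws an action depending on the state and the memory. After seeing the successor, it draws the new memory depending on the old memory, the action and the successor. History-dependent randomized policies are the special case in which the memory is the history.

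The \emph{play} of a policy is the resulting Markov chain on the reachable state--memory pairs, called \emph{locations}. We write $\pr_\ell$ and $\E_\ell$ for probability and expectation from location $\ell$, and $\ell_0,\ell_1,\dots$ for the run.

\subsection{Specifications}

\para{Formulae}
State formulae $\Phi$ and path formulae $\psi$ are given by
\begin{align*}
\Phi&::=p\mid\neg p\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\oP_{\rhd\theta}\psi\mid\oS_{\rhd\theta}\Phi\mid\oR_{\rhd\theta}r,\\
\psi&::=\Phi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\X\psi\mid\psi\U\psi\mid\G\psi .
\end{align*}
Here ${\rhd}\in\{\ge,>\}$, $\theta\in[0,1]$, and $r$ assigns rewards in $[0,1]$ to actions. Other rewards can be rescaled. Path formulae have their usual meaning, and $\F$ is derived from $\U$. A location $\ell$ satisfies $\oP_{\rhd\theta}\psi$, $\oS_{\rhd\theta}\Phi$ or $\oR_{\rhd\theta}r$ if the respective quantity
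\[
\pr_\ell[\psi],\qquad
\liminf_n\frac1n\sum_{j<n}\pr_\ell[\ell_j\models\Phi],\qquad
\E_\ell\Bigl[\liminf_n\frac1n\sum_{j<n}r(A_j)\Bigr]
\]
is $\rhd\,\theta$, where $A_j$ is the $j$-th action. Every PCTL* formula can be brought into this form by pushing negations inwards.

\para{Satisfaction}
A \emph{specification} consists of a state formula $\Phi$ and finitely many pairs $(\varphi_j,\theta_j)$, $j\ge1$, of an LTL formula and a threshold. A policy \emph{satisfies} it if the initial location satisfies $\Phi$ and $\pr[\varphi_j]\ge\theta_j$ for all $j$.

The formula $\Phi^\delta$ is obtained by replacing every bound $\rhd\,\theta$ with $\ge\theta-\delta$, except that $\oP_{\ge1}$ is kept. A policy \emph{$\delta$-satisfies} the specification if it satisfies it with $\Phi^\delta$ in place of $\Phi$. The thresholds $\theta_j$ do not change. The \emph{shape} of a specification is what remains when the numerical thresholds and reward functions are erased.

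\section{Problem Statement and Examples}

\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{$\delta$-synthesis.} Given an MDP, a specification and $\delta>0$ with $1/\delta$ an integer, either construct a finite-memory policy that $\delta$-satisfies the specification, or report correctly that no policy satisfies it.}}
\medskip

The finite-memory problem of \cite{K21} is the case with one pair $(\varphi_1,\theta_1)$ in which $\Phi$ is a conjunction of one reward constraint and of formulae $\oS_{\ge l}\,p\wedge\oS_{\ge1-u}\neg p$.

\begin{example}
Take the first MDP of \cite{K21}: in state $s$ one may stay, or move to an absorbing state $t$. The formula $\Psi=\oS_{\ge1/2}\,s\wedge\oS_{\ge1/2}\,t$ is satisfied by tossing a coin once. Every run then neglects one of the two states. The nested formula $\oP_{\ge1}\G\Psi$ detects this, and it cannot be $\delta$-satisfied for $\delta<1/2$. Indeed, $\Psi^\delta$ fails in $t$, so $t$ must never be entered, and then $\Psi^\delta$ fails in $s$.
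\end{example}

\begin{example}
Suppose that from each state $i<n$ the process moves to $i+1$ or to $0$ with equal probability, and that an obligation created in $0$ is decided only after reaching $n$. It stays open for more than $2^{n}-1$ steps on average. Adding up one rounding error per step would call for an exponentially fine grid.
\end{example}

\section{PCTL*-Constrained Steady-State Policy Synthesis}

We first replace the formula by numerical bounds attached to states.

\para{Registers}
In an MDP \emph{with $d$ registers}, each state $t$ carries a \emph{bound} $b(t)\in[0,1]^d$, a \emph{level} $\lev(t)\ge1$, and a map $\pi_t$ on $\{1,\dots,d\}$ such that
\[
\pi_t(i)=i\ \text{ for } i\le\lev(t),\qquad \pi_t(i)<i\ \text{ for } i>\lev(t).
\]
When the run enters $t$, a \emph{token} in register $i$ moves to register $\pi_t(i)$. We write $x\circ\pi_t$ for the vector $(x_{\pi_t(i)})_i$. Locations inherit these data from their states. We shall use vector-valued functions on locations that satisfy
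\begin{equation}\label{eq:harm}
v(\ell)=\E_\ell[v(\ell_1)\circ\pi_{\ell_1}].
\end{equation}
Read along the path of a token, such a function is a martingale.

\para{The product}
Call the occurrences of $\oP$-, $\oS$- and $\oR$-subformulae in $\Phi$ \emph{operators}. We may assume there is at least one. A \emph{claim} is a set of operators. If we read each operator as a proposition that holds when it is claimed, a state formula $\Psi$ becomes a Boolean formula $\hat\Psi$, and a path formula $\psi$ becomes an LTL formula $\hat\psi$. Let $\varphi_0$ say that whenever an operator $\oP_{\ge1}\psi$ is claimed, $\hat\psi$ holds, and put $\theta_0=1$.

Take complete deterministic Muller automata for all $\varphi_j$, $j\ge0$. For each operator $\oP_{\rhd\theta}\psi$ take one for $\hat\psi$, and let $Q$ be the disjoint union of the state sets of these latter automata. Let $m$ be the number of $\oS$- and $\oR$-operators, and let $d=m+|Q|$.

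A state of the product $\prd$ consists of a state of $\mdp$, the last action (if any), a claim and a \emph{tag}. The tag holds the current states of the automata for the $\varphi_j$, an ordering $q_{m+1},\dots,q_d$ of $Q$, and the map $\pi$. An action of $\prd$ is an action of $\mdp$ together with a claim for each successor.

In a step, all automata read the label and the claim of the state being left. The new ordering lists the successors of $q_{m+1},\dots,q_d$, keeps the first copy of each, and appends the missing states in a fixed order. The new map fixes $1,\dots,m$ and sends $i>m$ to the position of the successor of $q_i$. It has the required form: the level is the position before the first repetition, or $d$ if there is none. A state is \emph{initial} if $\mdp$ and the automata for the $\varphi_j$ are in their initial states and $\hat\Phi$ holds.

Tokens have the following \emph{payoffs}. For $i>m$, a token placed in register $i$ pays $1$ if the rest of the run is accepted from $q_i$, and $0$ otherwise. For $i\le m$, it pays the long-run average of a state reward $\rho_i$. This reward is the truth value of $\hat\Psi$ for an operator $\oS_{\rhd\theta}\Psi$, and the reward of the last action for an operator $\oR_{\rhd\theta}r$.

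Each claimed operator sets one bound to its threshold. An $\oS$- or $\oR$-operator does so for its own register, and a $\oP$-operator for the register that holds the initial state of its automaton. All other bounds are $0$.

\begin{lemma}\label{lem:product}
\begin{enumerate}
\item If the specification is satisfiable, then $\prd$ has a play from an initial state with $\pr[\varphi_j]\ge\theta_j$ for all $j\ge0$, and a solution $v\ge b$ of \eqref{eq:harm} of the following form. For $i>m$, $v_i(\ell)$ is the expected payoff of a token placed in register $i$ at $\ell$. For $i\le m$, it is the limit of $\frac1n\sum_{j<n}\E_\ell[\rho_i(\ell_j)]$ along a sequence of $n$ that is the same for all $i$ and $\ell$.
\item Suppose a finite play of $\prd$ from an initial state has $\pr[\varphi_j]\ge\theta_j$ for all $j\ge0$, and a token placed in any register $i$ at any location $\ell$ has expected payoff at least $b_i(\ell)-\delta$. Then this play defines a $\delta$-satisfying policy.
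\end{enumerate}
\end{lemma}

\begin{proof}
(1) Run a satisfying policy, drawing the new memory for every successor in advance, and claim exactly the operators that are true. There are countably many locations, so a diagonal argument gives a common sequence along which all averages converge. Equation \eqref{eq:harm} follows by bounded convergence for $i\le m$, and from the definition of $\pi$ for $i>m$. We have $v\ge b$ because the claims are true, using Fatou's lemma for $\oR$.

(2) Use the locations as memory. By structural induction, $\Psi^\delta$ holds wherever $\hat\Psi$ does. Here we use that all connectives are monotone and that long-run averages converge almost surely in a finite chain. For $\oP_{\ge1}$ we use that $\pr[\varphi_0]=1$ and that every location is reached with positive probability.
\end{proof}

\para{Episodes}
The core of the algorithm is a terminating version of the problem. Consider an MDP with registers in which some states are \emph{final} and some non-final states are \emph{start states}. An \emph{episode} is a play that begins in a distribution over locations with start states, and that reaches a final state almost surely from every location and ends there.

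The \emph{value} $v$ of an episode is the unique bounded function that equals $b$ at final locations and satisfies \eqref{eq:harm} elsewhere. Thus a token is paid the bound of the register in which it ends. The episode is \emph{$e$-good} if $v\ge b-e$ at all locations.

In the next lemma the actions need not be listed, and a state may have none. It suffices that actions have polynomial size and that one maximizing $\alpha\cdot h$ can be found in polynomial time.

\begin{lemma}[Episode synthesis]\label{lem:episode}
Fix $d$. The input consists of an MDP with $d$ registers, a vector $u(t)$ with entries in $[0,1]$ for each final state $t$, a target vector $\vartheta$, and $e>0$. In time polynomial in the input size and $1/e$, an algorithm either fails or returns a finite $e$-good episode with $\E[u]\ge\vartheta$. It does not fail if, for every $\xi>0$, some $0$-good episode has $\E[u]\ge\vartheta-\xi$.
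\end{lemma}

\begin{theorem}[Fully polynomial $\delta$-synthesis on general MDP]\label{thm}
Fix the shape of the specification. There is an algorithm that takes an MDP, a specification of this shape and $\delta$, runs in time polynomial in the input size and $1/\delta$, and has the following properties.
\begin{enumerate}
\item If some stochastic-update policy, with finite or infinite memory, satisfies the specification, then the algorithm returns a policy.
\item Every returned policy is a finite-memory stochastic-update policy of polynomial size that $\delta$-satisfies the specification.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Lemma~\ref{lem:episode} is proved in Appendix~\ref{app:episode}, and the theorem in Appendix~\ref{app:thm}.

For the lemma, we remove the registers one at a time, beginning with the last. Steps are grouped into phases, and promised values are rounded only between phases. Each phase either has a substantial chance of releasing the token from the last register, or has substantial variance. So the token sees few roundings. There are exponentially many phases, but the ellipsoid method generates those that are needed.

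For the theorem, we colour locations by their state and rounded value. Almost every run of a satisfying policy settles in a set of colours. We compute a superset of each such set, together with episodes that move around in it and an episode that realizes the frequencies. An initial episode leads to these sets with the required probabilities.
\end{proof}

\begin{corollary}
Fix the shape. Given a satisfiable specification and a reward function $r$, one can compute, in time polynomial in the input size and $1/\delta$, a $\delta$-satisfying finite-memory policy whose expected long-run average reward is at most $2\delta$ below the supremum over all satisfying policies.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm} to $\Phi\wedge\oR_{\ge R}\,r$ for $R=0,\delta,2\delta,\dots,1$, and take the policy returned for the largest $R$.
\end{proof}

\section{Complexity}

For a fixed shape, $d$ and the number of tags are bounded by constants, so $\prd$ has polynomially many states. Its actions need not be listed, since the best claim can be chosen for each successor separately. Removing one register increases the running time polynomially, and this happens $d$ times. The number $d$ is at most doubly exponential in the formula, and linear for PCTL. We have not tried to optimize the degree.

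The shape has to be fixed for a polynomial bound. The thresholds $\theta_j$ are met exactly, so the general problem includes LTL model checking of MDP, which is 2-EXPTIME-hard \cite{CY95}.

For $\delta=0$, no algorithm covers all formulae. Consider the MDP whose states are the sets of propositions, with a deterministic action from every state to every state. Every countable labelled Markov chain is a play of this MDP from one of its states, with the states of the chain as memory. Exact synthesis would therefore decide PCTL satisfiability, and exact finite-memory synthesis would decide finite satisfiability. Both problems are undecidable \cite{CK24}.

\section{Discussion}

Theorem~\ref{thm} extends the finite-memory part of \cite[Theorem~1]{K21} to nested specifications. By the preceding section, the exact part has no effective extension to the whole logic. Three limits of the result should be kept in mind.
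\begin{itemize}
\item \emph{Memory is part of the location.} Nested formulae are evaluated on the chain formed by the MDP and the controller. A negative answer excludes all history-dependent policies as well. A returned policy, however, may need its stochastic updates. We do not claim that $\Phi^\delta$ still holds when one conditions only on the visible history.
\item \emph{Strict bounds are relaxed.} In particular, $\oP_{>0}$ becomes trivial. A requirement that something remains possible needs a threshold above $\delta$.
\item \emph{The degree grows with the formula.} We do not know whether it can be made independent of the formula.
\end{itemize}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:episode}}\label{app:episode}

Put $\zeta=1/\lceil2d/e\rceil$ and $\eta=\zeta^3/(64(d+1))$. Throughout, ``polynomial'' means polynomial in the input size and $1/e$, for fixed $d$.

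Add a final state $\top$ with the identity map, $b(\top)=1$ and $u(\top)=0$. Give every non-final state an action \emph{abort} that leads to $\top$. Add to $u$ a coordinate that is $1$ on the old final states and $0$ on $\top$, with target $1$. An episode that meets the targets then never aborts.

A \emph{reference} is a $0$-good episode of bounded duration. Aborting an episode after a fixed number of steps can only raise its values. So, under the hypothesis of the lemma, for every $\xi>0$ there is a reference with $\E[u]\ge\vartheta-\xi$. References are used only in the analysis.

\subsection{Two Tools}

\begin{lemma}\label{lem:lp}
Let $K\subseteq\mathbb R^n_{\ge0}$ be an explicitly given rational polyhedron. Suppose a procedure, given a rational $y\in K$, either \emph{accepts} $y$ or returns a linear inequality of size at most $B$ that $y$ violates. In time polynomial in $B$ and the size of $K$, counting each call as one step, we can collect returned inequalities that cut $K$ down to a polyhedron $K'$ such that either $K'=\emptyset$, or some accepted $y$ has $y_1\le\min\{y'_1:y'\in K'\}$.
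\end{lemma}

\begin{proof}
We use the following result \cite[Theorem~6.4.1]{GLS}. Given a separation oracle for a polyhedron and a bound on the size of each of its defining inequalities, one can find a point in it, or establish that it is empty, in oracle-polynomial time.

To \emph{test} a number $\lambda$, run this algorithm as follows. At each query, and at the output point, first check the constraints of $K$ and $y_1\le\lambda$, and then call the procedure. The test \emph{succeeds} at the first acceptance. If there is none, all answers are correct for the polyhedron defined by the explicit and the returned inequalities, so this polyhedron is empty.

There is a number $R$ of polynomial size such that, for any list of returned inequalities with $K'\ne\emptyset$, the minimum has numerator and denominator at most $R$. If the test of $R$ fails, then $K'=\emptyset$. Otherwise bisection of $[-1,R]$ gives a failed $\lambda^-$ and a successful $\lambda^+<\lambda^-+R^{-2}$. If now $K'\neq\emptyset$, test its minimum $\lambda^*>\lambda^-$. If this test succeeds, we are done. If it fails, then $K'$ becomes empty, or its minimum rises to at least $\lambda^*+R^{-2}>\lambda^+$.
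\end{proof}

For the second tool, consider a finite rational Markov chain that leaves a set $I$ of states almost surely, and vectors $y_t\in[0,1]^k$ for all states $t$. A \emph{rule} is a randomized finite-memory stopping rule that stops no later than at the first state outside $I$. Let $Y$ be the vector of the state where it stops. Its \emph{progress} is
\[
\E\|Y-\E Y\|_2^2+\pr[\text{it stops outside }I].
\]
By the law of total variance, the progress of a mixture is at least the average progress of its parts. A rule is \emph{tame} if, whenever it is at a state $t$ and has not yet made its random choices there, the conditional expectation of $Y$ is within $\zeta$ of $y_t$ in every coordinate.

\begin{lemma}\label{lem:stop}
One can compute, for every starting state, a tame rule with progress at least $\zeta^2/16$. The time is polynomial in the size of the data and $1/\zeta$. The size of the rules is polynomial in the size of the chain and $1/\zeta$.
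\end{lemma}

\begin{proof}
We maintain a set $D$ of states that already have such a rule. Initially $D$ is the complement of $I$, where we stop at once.

For $q\in[0,1]$, let $R_q$ stop with probability $q$ at each state outside $D$, and switch to the existing rule on reaching $D$. For $t\notin D$ let $a_q(t)$ be the expectation of $Y$ under $R_q$ from $t$. Then $a_1(t)=y_t$.

Let $H\ge1$ bound the expected time to leave $I$; it can be taken of polynomial size. Let $q$ run through $1,(1-\zeta/2),(1-\zeta/2)^2,\dots$ until $q\le\zeta/(2H)$, and then take the value $0$. This list has polynomial size. For consecutive entries $q>q'$ we have
\[
\|a_q(t)-a_{q'}(t)\|_\infty\le\zeta/2 .
\]
To see this for $q'>0$, couple the rules so that when $R_q$ stops before reaching $D$, the rule $R_{q'}$ also stops with probability $q'/q$. For $q'=0$, note that $R_q$ stops before reaching $D$ with probability at most $qH$.

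If $\|a_q(t)-y_t\|_\infty\le\zeta/2$ for all entries $q$ and all $t\notin D$, then $R_0$ is tame. Its outcome is a mixture of outcomes of existing rules, so it has enough progress and serves all remaining states.

Otherwise take the first entry $q$ for which some $t\notin D$ has a deviation above $\zeta/2$. All deviations are still at most $\zeta$, so $R_q$ is tame. At $t$, toss a fair coin between stopping and following $R_q$. This rule is tame, and its variance is at least $\frac14(\zeta/2)^2$. Add $t$ to $D$ and repeat.

Each iteration adds one memory mode, described by its $q$ and its set $D$, and the rules share these modes. This gives the bounds on size and time.
\end{proof}

\subsection{Removing a Register}

We define MDPs $\M_d,\dots,\M_0$, where $\M_d$ is the given one and $\M_k$ has $k$ registers. Every state of $\M_k$ lies over a state of $\M_d$. From that state it inherits its level, its map restricted to $\{1,\dots,k\}$, and its status as a start or final state. Let $I_k$ be the set of non-final states of $\M_k$ of level at least $k$. Entering a state of $I_k$ moves no token of $\M_k$.

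Let $k\ge1$. For a final state $t$ of $\M_k$ put $\Gamma(t)=\{b(t)\}$. For a non-final one, let $\Gamma(t)$ be the set of $x\in\{0,\eta,\dots,1\}^k$ with $x\ge b(t)$. The states of $\M_{k-1}$ are the pairs $(t,x)$ with $x\in\Gamma(t)$. For $i<k$, the bound $b_i(t,x)$ is $x_i$ if $t$ is final, and $\max(0,x_i-\eta)$ otherwise. Each $\M_k$ has polynomially many states.

A \emph{phase} from a non-final state $s$ of $\M_k$ consists of:
\begin{itemize}
\item an action at $s$, which is played first;
\item an action $\sigma(t)$ for each $t\in I_k$, such that the resulting chain leaves $I_k$ almost surely;
\item a vector $x_t\in\Gamma(t)$ for each state $t$;
\item for each successor of the first action, a tame rule with progress at least $\zeta^2/16$, for this chain, the set $I_k$ and the vectors $y_t=x_t\circ\pi_t$.
\end{itemize}
If the rule stops in $t$, the \emph{outcome} of the phase is $(t,x_t)$, and $Y=y_t$. An action of $\M_{k-1}$ at $(s,x)$ is a finite mixture of phases from $s$ such that
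\begin{equation}\label{eq:keep}
\E Y\ge x-\eta .
\end{equation}
Its successor is the outcome. Aborting is such an action, since it gives $Y=1$.

\begin{lemma}\label{lem:expand}
A finite $\varepsilon$-good episode of $\M_{k-1}$ expands to a finite $(\varepsilon+2\zeta)$-good episode of $\M_k$ with the same distribution of final states. The size grows polynomially.
\end{lemma}

\begin{proof}
Execute the phases step by step. The new locations are the initial ones and the arrivals at states of $\M_k$. An arrival remembers the old location, the chosen action and phase, and the memory of the rule. All random choices between two arrivals are merged into one step.

Consider the moment at which an old location with state $(s,x)$ has just been drawn. We claim that a token in any register $i\le k$ then has expected final payment at least $x_i-\varepsilon-\zeta$. This is clear if $s$ is final. For $i<k$ the payment is the old value, which is at least $x_i-\eta-\varepsilon$.

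For $i=k$, let $N$ be the number of phases up to and including the first one that ends outside $I_k$. By \eqref{eq:keep}, $\|\E Y\|_2^2\ge\|x\|_2^2-2k\eta$. With the bound on progress, every action at $(s,x)$ satisfies
\[
\E\bigl[\|Y\|_2^2+\mathbf 1[\text{it ends outside }I_k]\bigr]\ \ge\ \|x\|_2^2+\frac{\zeta^2}{16}-2k\eta\ \ge\ \|x\|_2^2+\frac{\zeta^2}{32}.
\]
The quantity inside the expectation is at most $k+1$. If the phase ends inside $I_k$, then $Y$ is the vector of the next state. Summing over the phases gives $\E N\le32(d+1)/\zeta^2$.

By \eqref{eq:keep} again, the expectation of $Y_k$ in phase $N$ is at least $x_k-\eta\E N\ge x_k-\zeta/2$. After this phase, either the episode ends and the token is paid $Y_k$, or the token is in a register below $k$ and expects at least $Y_k-\eta-\varepsilon$. Since $\eta\le\zeta/2$, the claim follows.

At an arrival in $t\in I_k$, the claim and tameness give a value of at least $x_t-\varepsilon-2\zeta$, and $x_t\ge b(t)$. At all other locations the claim applies directly.
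\end{proof}

\subsection{Finding the Actions}

Fix a reference with value $v$. We map each of its locations $\ell$ to a state $c_k(\ell)$ of $\M_k$. Let $c_d(\ell)$ be the state of $\ell$. Let $c_{k-1}(\ell)=(c_k(\ell),x)$, where $x$ consists of the first $k$ coordinates of $v(\ell)$, rounded up to multiples of $\eta$ unless $\ell$ is final. By induction, these $k$ coordinates are at least $b(c_k(\ell))$, with equality at final locations. So $x\in\Gamma(c_k(\ell))$, as required. For a bounded function $f$ on locations, write $\bar f(\ell)=\E_\ell[f(\ell_1)]$.

An \emph{oracle} for $\M_k$ takes a non-final state $s$ and a rational function $V\ge0$ on states, and returns an action $O_k(s,V)$ at $s$. We require two properties.
\begin{itemize}
\item[(O1)] It runs in polynomial time, counting the size of $V$. The size of its answer has a polynomial bound that does not depend on $V$.
\item[(O2)] Take any reference and any bounded $f\le V\circ c_k$ such that $\bar f-f$ has a positive lower bound on the non-final locations of level greater than $k$. Then $O_k(c_k(\ell),V)\cdot V\ge\bar f(\ell)$ for all non-final $\ell$.
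\end{itemize}
An oracle need not find the best action. For $\M_d$, maximizing $\alpha\cdot V$ is an oracle.

\begin{lemma}\label{lem:cap}
Given an oracle for $\M_k$, $k\ge0$, and a rational function $C\ge0$ on its states, one can compute in polynomial time a function $g$ with $0\le g\le C$ and actions $\sigma(t)$, $t\in I_k$, each an oracle answer or abort, such that:
\begin{enumerate}
\item $\sigma$ leaves $I_k$ almost surely, and $g(t)\le\sigma(t)\cdot g$ for all $t\in I_k$;
\item for every reference and every bounded $f\le C\circ c_k$ such that $\bar f-f$ has a positive lower bound on $c_k^{-1}(I_k)$, we have $f\le g\circ c_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: an explicit pool of actions.} Suppose each state of $I_k$ has a list of actions that includes abort. We compute $g$ and $\sigma$ with property~1, with $g=C$ outside $I_k$, and such that for all $t\in I_k$,
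\begin{equation}\label{eq:super}
g(t)=C(t)\quad\text{or}\quad g(t)\ge\alpha\cdot g\ \text{ for all listed $\alpha$ at $t$}.
\end{equation}
For a set $Z$ that contains the complement of $I_k$, let $g^Z$ be the least $h\ge0$ with $h=C$ on $Z$ and $h(t)\ge\alpha\cdot h$ for all $t\notin Z$ and all listed $\alpha$ at $t$. It is the maximal expected value of $C$ at the first visit to $Z$, and a linear programme computes it. Start with $Z$ equal to the set of all states. We maintain $g:=g^Z\le C$.

Call a listed action $\alpha$ at $t$ \emph{adequate} if $\alpha\cdot g\ge g(t)$. Let $W$ be the set of states of $I_k$ from which no path of adequate actions leaves $I_k$. If $W=\emptyset$, choose $\sigma$ along shortest such paths and finish.

Otherwise let $W'$ be the part of $W$ where $g$ is largest. We have $g>0$ on $W$, because abort is adequate wherever $g=0$. An adequate action at a state of $W'$ has all its successors in $W$, and hence in $W'$. So if we lower $g$ on $W'$ by a sufficiently small constant, the result satisfies the constraints that define $g^{Z\setminus W'}$. Therefore $g^{Z\setminus W'}\le g$, strictly on $W'$, and in particular $Z\setminus W'\ne Z$. Replace $Z$ by $Z\setminus W'$ and repeat. Since $Z$ shrinks, this takes polynomial time.

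If a larger pool yields $g'$, then $g\le g'$. Indeed, follow the old $\sigma$ until the first state with $g'=C$. Up to that time $g$ is a submartingale, and $g'$ is a supermartingale by \eqref{eq:super}. At that time $g\le C=g'$.

\emph{Step 2: growing the pool.} Start with the abort actions. Compute $g$ and put $Z=\{t:g(t)=C(t)\}$. For each state $t$, apply Lemma~\ref{lem:lp} with objective $h(t)$ to $K=\{h\ge0: h=C\text{ on }Z\}$. Given $h$, the procedure computes $\alpha=O_k(s,h)$ for every $s\notin Z$. It returns $h(s)\ge\alpha\cdot h$ if one of these inequalities is violated, and accepts otherwise. Add the returned actions to the pool and recompute $g$ and $Z$. The set $Z$ can only grow. Repeat until it stays the same.

By \eqref{eq:super}, the final $g$ lies in all the polyhedra $K'$ of the last round. So for every $t$ there is an accepted $h$ with $h(t)\le g(t)$. To prove property~2, it remains to show that $f\le h\circ c_k$ for every accepted $h$.

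Let $\gamma>0$ be the lower bound on $\bar f-f$, and suppose that $\Delta=\sup(f-h\circ c_k)$ is positive. Choose $\ell$, with $s=c_k(\ell)$, such that $f(\ell)-h(s)>\max(0,\Delta-\gamma)$. Then $h(s)<C(s)$, so $s\notin Z$ and $s\in I_k$. Acceptance of $h$, and (O2) applied to $f-\Delta$, give the contradiction
\[
h(s)\ \ge\ O_k(s,h)\cdot h\ \ge\ \bar f(\ell)-\Delta\ \ge\ f(\ell)+\gamma-\Delta\ >\ h(s).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:oracle}
An oracle for $\M_k$, $k\ge1$, yields an oracle for $\M_{k-1}$.
\end{lemma}

\begin{proof}
Let $(s,x)$ and $V$ be given. For a rational $w\in\mathbb R^k_{\ge0}$ we build a phase $\beta_w$. Put
\[
C(t)=\max_{x'\in\Gamma(t)}\bigl(V(t,x')+w\cdot(x'\circ\pi_t)\bigr),
\]
and let $x_t$ attain the maximum. Lemma~\ref{lem:cap} gives $g$ and $\sigma$, and Lemma~\ref{lem:stop} gives the rules. The first action is $\alpha=O_k(s,g)$. The size of $\beta_w$, and hence of its outcome distribution, has a polynomial bound that does not depend on $V$ or $w$. Since $g\le C$ is a submartingale under $\sigma$,
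\begin{equation}\label{eq:phase}
\E_{\beta_w}[V+w\cdot Y]\ge\alpha\cdot g ,
\end{equation}
where $V$ is evaluated at the outcome.

To each phase $\beta$ associate the following inequality in the variables $(y,w)$:
\begin{equation}\label{eq:dual}
y\ \ge\ \E_\beta[V]+w\cdot(\E_\beta Y-x+\eta).
\end{equation}
Apply Lemma~\ref{lem:lp} with objective $y$. The polyhedron $K$ is given by $w\ge0$ and the inequality for abort, which implies $y\ge0$. The procedure returns the inequality for $\beta_w$ if it is violated, and accepts otherwise.

The resulting $K'$ is non-empty, since $y$ can be large. By duality, its minimum is the maximum of $\E[V]$ over mixtures of abort and the collected phases that satisfy \eqref{eq:keep}. The new oracle returns an optimal vertex of this polytope of mixtures. Such a vertex uses at most $k+1$ phases, and its weights solve equations that do not involve $V$. So (O1) holds. Moreover, the answer has $\E[V]\ge y$ for some accepted $(y,w)$.

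For (O2), take a reference, a function $f$ as in (O2) for $\M_{k-1}$, and a location $\ell$ with $c_{k-1}(\ell)=(s,x)$. Write $v$ for the first $k$ coordinates of the value, and define
\[
f_w(\ell')=f(\ell')+w\cdot(v(\ell')\circ\pi_{\ell'}).
\]
We have $f_w\le C\circ c_k$, because $c_{k-1}$ rounds up. By \eqref{eq:harm}, $\bar f_w=\bar f+w\cdot v$. On $c_k^{-1}(I_k)$ the maps fix the first $k$ registers, so there $\bar f_w-f_w=\bar f-f$, which has a positive lower bound. Lemma~\ref{lem:cap} gives $f_w\le g\circ c_k$. Now (O2) for $\M_k$ yields
\[
\alpha\cdot g\ \ge\ \bar f(\ell)+w\cdot v(\ell)\ \ge\ \bar f(\ell)+w\cdot(x-\eta).
\]
Together with \eqref{eq:phase}, and with \eqref{eq:dual} for $\beta_w$, this gives $y\ge\bar f(\ell)$.
\end{proof}

\subsection{Meeting the Targets}

Applying Lemma~\ref{lem:oracle} $d$ times gives an oracle for $\M_0$. The set $I_0$ consists of all non-final states. For a weight vector $w\ge0$, apply Lemma~\ref{lem:cap} with $C=w\cdot u$ on final states and $C=\|w\|_1$ elsewhere. Play $\sigma$ from a start state that maximizes $g$. Let $u_w$ be the expectation of $u$ in this episode. Its size has a polynomial bound that does not depend on $w$.

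For a reference with duration $\tau$ and for $\gamma>0$, the function $f(\ell)=\E_\ell[w\cdot u-\gamma\tau]$ is bounded and at most $C\circ c_0$, and $\bar f-f=\gamma$ at non-final locations. Hence $f\le g\circ c_0$. Letting $\gamma\to0$, we see that $w\cdot u_w$ is at least the expectation of $w\cdot u$ in every reference. Under the hypothesis of Lemma~\ref{lem:episode}, it follows that $w\cdot u_w\ge w\cdot\vartheta$ for all $w$.

Apply Lemma~\ref{lem:lp} to the orthant $w\ge0$. At $w$, the procedure returns the inequality $w'\cdot(\vartheta-u_w)\ge1$ in the variable $w'$ if $w$ violates it, and accepts otherwise. If any point is accepted, the algorithm fails. Under the hypothesis this never happens.

Otherwise the collected inequalities have no non-negative solution. By Farkas' lemma, a convex combination of the collected vectors $u_w$ is at least $\vartheta$, and linear programming finds one. The corresponding mixture is an episode of $\M_0$ of polynomial size. It is $0$-good, since $\M_0$ has no registers. Applying Lemma~\ref{lem:expand} $d$ times turns it into a $2d\zeta$-good episode of $\M_d$ of polynomial size with $\E[u]\ge\vartheta$. As $2d\zeta\le e$, this proves Lemma~\ref{lem:episode}.\qed

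\section{Proof of Theorem~\ref{thm}}\label{app:thm}

Put $\kappa=\delta/(60d)$. A \emph{colour} is a pair $(s,x)$ of a state of $\prd$ and a vector $x\in\{0,\kappa,\dots,1\}^d$ with $x\ge b(s)$. There are polynomially many colours.

Let $J$ be a non-empty set of tags, and let $k$ be the least level in $J$. Note that $k\ge m$. Whether a run satisfies $\varphi_j$ depends only on the set of tags it visits infinitely often. If a run stays in $J$ and visits all of $J$ infinitely often, a token in a register $i$ with $m<i\le k$ never moves. Its payoff is then a number $\acc_i(J)\in\{0,1\}$ determined by $J$.

\subsection{The Algorithm}

\para{Segments}
Let $X$ be a set of colours. An \emph{$X$-segment} is an episode in $\prd$ that starts at colours of $X$, makes at least one step, visits only states that occur in $X$, and ends by naming a colour $(t,x')\in X$ for its current state $t$. Its value at the end is $x'$. The segment is \emph{$e$-good} if its value is at least $b-e$ everywhere, and at least $x-e$ at every initial location with colour $(s,x)$.

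A \emph{window} with parameter $T\ge1$ is a segment in which, after each step, an independent coin forces the end with probability $1/T$. It may also end voluntarily. Its \emph{yield} in register $i\le m$ is the expectation of $\rho_i$ at the last state, counted as $0$ if the end was not forced. A window has expected length at most $T$. Its expected total $\rho_i$-reward, over the states it enters, is $T$ times its yield.

Segments and windows are the episodes of an MDP with registers of polynomial size. Take a start copy and a final copy of each colour, and an ordinary copy of each state. An action specifies, for each successor, the claim, whether to end, and the colour to name. In a window, the claim is chosen before the coin is tossed. Actions can still be optimized one successor at a time. Give final copies the bound $x$, start copies the bound $\max(0,x-2\kappa)$, and ordinary copies the bound $\max(0,b-2\kappa)$.

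Lemma~\ref{lem:episode} with $e=\kappa$ now has the following consequence. Given lower bounds on yields or on the probabilities of final colours, we find a $3\kappa$-good segment or window that meets them, provided that a $2\kappa$-good one exists.

\para{Certificates}
A \emph{certificate} consists of a set $J$ of tags with least level $k$, a set $X$ of colours, a \emph{hub} $o=(s_o,z)\in X$ of level $k$, and the finite segments listed below.
\begin{itemize}
\item[(C1)] The tags occurring in $X$ are exactly $J$. Every $(s,x)\in X$ has $x_i\le z_i+\kappa$ for $i\le k$. Also $\acc_i(J)\ge z_i-\kappa$ for $m<i\le k$.
\item[(C2)] For every $y\in X$ there are $3\kappa$-good $X$-segments from $y$ to $o$ and from $o$ to $y$. Each ends at its target with probability at least $1-\kappa$.
\item[(C3)] There is a $3\kappa$-good $X$-window with yield at least $z_i-3\kappa$ for all $i\le m$. Its parameter $T$ is such that every segment in (C2) has expected length at most $\kappa T$.
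\end{itemize}

For each pair $(J,o)$ we search for a certificate. Start with the set $X$ of all colours that have a tag in $J$ and satisfy $x_i\le z_i+\kappa$ for $i\le k$. Search for the segments in (C2), delete every $y$ for which a search fails, and repeat until $X$ is stable. Check that $o\in X$ and that (C1) holds. Compute the expected lengths of the segments and the least suitable integer $T$, which has polynomial size. Then search for the window.

\para{The initial segment}
For each initial state of $\prd$, apply Lemma~\ref{lem:episode} once more, with bounds $b$ and $e=\kappa$. This time the episode may visit all states. It ends by naming one of the certificates found and a colour in it, whose vector is the final value. The coordinate $u_j$ indicates whether the set $J$ of that certificate satisfies $\varphi_j$, and its target is $\theta_j$, for all $j\ge0$.

If all these calls fail, report that the specification is unsatisfiable. Altogether there are polynomially many calls, each on an input of polynomial size.

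\subsection{Proof of Part 2}

The policy plays the initial segment, with its initial distribution merged into a single location. Then it plays \emph{rounds} of the chosen certificate forever. A round has five segments:
\begin{enumerate}
\item go to the hub;
\item go to a uniformly random colour of $X$;
\item go to the hub;
\item draw an initial location of the window and go to its colour;
\item play the window from that location.
\end{enumerate}
If a segment misses its target, a new round starts from the colour reached. The end of a segment is called a \emph{junction}. The choice of the next segment is merged into the step that leaves the junction. The result is a finite play of $\prd$ of polynomial size.

Once a certificate is chosen, the run stays in its set $J$ and almost surely visits all of $J$ infinitely often. Hence $\pr[\varphi_j]\ge\theta_j$ for all $j\ge0$.

From any colour, a round has expected length at most $T(1+4\kappa)$. Whichever initial location of the window is drawn, the window is played with probability at least $1-4\kappa$. So the expected $\rho_i$-reward of a round is at least $T(z_i-7\kappa)$. By the renewal-reward theorem, applied in each recurrent class, the long-run average of $\rho_i$ is almost surely at least $z_i-11\kappa$. Together with (C1), this shows that a token in a register $i\le k$ at a junction with colour $(s,x)$ has payoff at least $x_i-12\kappa$ almost surely.

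Now place a token in any register $i$ at any location $\ell$. At a junction, call the coordinate of the colour in the token's current register its \emph{promise}. The expected promise at the first junction is at least $b_i(\ell)-3\kappa$. Each further segment lowers the expectation by at most $3\kappa$.

Every round reaches the hub with probability at least $1/2$, and entering the hub lowers the register of a token above $k$. So the expected number of segments started before the token is at a junction in a register at most $k$ is bounded by $5(2d+1)$. By optional stopping, its expected payoff is at least
\[
b_i(\ell)-3\kappa-15(2d+1)\kappa-12\kappa\ \ge\ b_i(\ell)-60d\kappa\ =\ b_i(\ell)-\delta .
\]
Lemma~\ref{lem:product}(2) finishes the proof of Part~2.

\subsection{Proof of Part 1}

Take the play and the function $v$ from Lemma~\ref{lem:product}(1). Colour each location by its state and by $v$ rounded up to multiples of $\kappa$. Call a set $X$ of colours \emph{recurrent} if, with positive probability, it is the set of colours visited infinitely often. Denote this event by $\Omega_X$. Fix a recurrent $X$. Let $J$ be its set of tags, $k$ their least level, and $o=(s_o,z)\in X$ a colour of level $k$. We show that the search for $(J,o)$ finds a certificate that contains $X$.

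\para{Condition (C1)}
Along the path of a token, $v$ is a bounded martingale. On $\Omega_X$, tokens in the first $k$ registers eventually stop moving. So $v_i(\ell_n)$ converges almost surely on $\Omega_X$ for $i\le k$. For $i>m$ the limit is $\acc_i(J)$, by L\'evy's zero--one law. The limit lies in $[x_i-\kappa,x_i]$ for every $(s,x)\in X$. This gives (C1) for $X$.

\para{Staying in $X$}
Present each step of the play as first drawing a \emph{move}, that is, an action together with one next location for each successor state. A move is \emph{safe} if all these locations have colours in $X$. Let $h_X(\ell)$ be the probability, from $\ell$, that all moves are safe and $\Omega_X$ occurs.

An unsafe move leads to a colour outside $X$ with probability at least the least positive transition probability of $\mdp$. So, almost surely on $\Omega_X$, only finitely many moves are unsafe. Apply L\'evy's law to the events ``$\Omega_X$ occurs and all moves after time $n_0$ are safe'', for all $n_0$. It follows that
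\begin{equation}\label{eq:levy}
h_X(\ell_n)\to1\quad\text{almost surely on }\Omega_X .
\end{equation}
In particular, every $y\in X$ is the colour of a location $\ell_y$ with $h_X(\ell_y)\ge1-\kappa^2$, and every state in $X$ has a safe move.

An \emph{incident} is the drawing of an unsafe move, or the arrival at a location with $h_X<1-\kappa$. The process
\[
1-h_X(\ell_n)\cdot\mathbf 1[\text{all moves so far are safe}]
\]
is a non-negative martingale. By the maximal inequality, a run from $\ell_y$ has an incident with probability at most $\kappa$. By L\'evy's law, almost every run without an incident lies in $\Omega_X$.

From a location with colour in $X$ and $h_X\ge1-\kappa$, we form an $X$-segment as follows. Follow the play, and end at the first incident or at a chosen stopping time, naming the current colour. If the incident is an unsafe move, replace that last move by a safe one from the same state.

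From every non-final location of this segment, a replacement occurs with probability at most $\kappa$. Suppose the segment ends almost surely. Since colours round up, optional stopping shows that its value is at least $v-\kappa$. So the segment is $2\kappa$-good.

\para{Condition (C2)}
Start at $\ell_y$ and stop at the first later visit to the target colour. This segment ends almost surely, and it reaches the target with probability at least $1-\kappa$. It is also a segment for every superset of $X$. Hence the algorithm never deletes a colour of $X$, and its stable set contains $o$ and satisfies (C1).

\para{Condition (C3)}
Let $T$ be arbitrary, and run the play from $\ell_o$. Let $N$ be uniform on $\{0,\dots,n-1\}$, and let $N'\ge1$ be geometric with mean $T$, independent of each other and of the play. The distributions of $N$ and $N+N'$ differ by at most $T/n$ in total variation. For a large $n$ in the sequence of Lemma~\ref{lem:product}(1), we therefore have
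\[
\E[\rho_i(\ell_{N+N'})]\ \ge\ v_i(\ell_o)-\kappa\ \ge\ z_i-2\kappa\qquad\text{for all }i\le m.
\]
Start the window at $\ell_N$ if no incident has occurred by then, and at $\ell_o$ otherwise. End it when the coin says so, or at an incident. This window is $2\kappa$-good. Incidents have total probability at most $\kappa$, so its yield is at least $z_i-3\kappa$. Thus the search for the window succeeds.

\para{The initial segment}
Let $0<\xi<1$. Follow the play from its initial location until the first time $n\ge1$ at which, for some recurrent $X$, the colour lies in $X$ and $h_X(\ell_n)\ge1-\xi$. This time is almost surely finite by \eqref{eq:levy}. Name the current colour and the certificate found for $X$.

By optional stopping, the value of this episode is at least $v\ge b$, so it is $0$-good. With probability at least $1-\xi$, the named set $J$ is the set of tags that the original run visits infinitely often. Hence $\E[u_j]\ge\theta_j-\xi$ for all $j$. Since $\xi$ is arbitrary, Lemma~\ref{lem:episode} shows that the last search succeeds, and the algorithm returns a policy.\qed

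\end{document}
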